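\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\da}{\mathtt{DA}}
\newcommand{\eada}{\mathtt{EADA}}
\newcommand{\dattc}{\mathtt{DA{+}TTC}}
\newcommand{\D}{\mathcal D}

\title{Two Cycles Suffice: A Short Proof of the Trade-off Between\\ Minimal Instability and Larger Improvements\\ over Deferred Acceptance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knipe and Ortega (2025) showed that a Pareto-efficient mechanism that dominates Deferred Acceptance (DA) and is setwise minimally unstable may improve only two of $n$ students when $n-1$ could gain. The same holds for Efficiency-Adjusted DA with full consent and for Top Trading Cycles applied to DA. We give a short proof, in their model of strict preferences and priorities. For each $n\ge4$ we construct a problem in which DA admits exactly two Pareto improvements and all their blocking pairs are at one school. No problem with $n$ students exhibits the same gap with fewer rejections under DA. A six-student variant gives a single proof of their double-domination theorem for both mechanisms.
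\end{abstract}

\section{Introduction}
\label{sec:introduction}

The student-proposing Deferred Acceptance algorithm (DA) respects every priority, but its outcome may be Pareto-inefficient for students. Any Pareto improvement on it creates blocking pairs. A designer who restores efficiency may therefore want to help many students and also to keep the set of blocking pairs small.

\citet{KO} proved that these aims conflict as sharply as they possibly can. Consider the Pareto-efficient mechanisms that dominate DA. The \emph{improvement ratio} of such a mechanism is the worst-case quotient between the number of students who could be improved together and the number it does improve. With $n\ge3$ students this ratio is at most $\frac{n-1}{2}$. The bound is attained by Efficiency-Adjusted DA (EADA) with full consent and by Top Trading Cycles applied to DA (Theorem~\ref{thm:ratio}). It is also attained by every mechanism in the class whose set of blocking pairs is always minimal under inclusion (Theorem~\ref{thm:impo}).

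In this paper we give a simpler proof of these two theorems. Place $n-1$ students on a ring, each wanting the seat of the next, and add one shortcut that lets the first two students swap. The only possible trades are the swap and a full rotation of the ring. Both reassign the first school, which the remaining student also wants. We order that school's priorities so that the swap overrides this student alone, while the rotation overrides her and one other. Minimal instability then forces the swap, which helps two students instead of $n-1$.

The original proof traces the execution of DA on a problem whose number of trading cycles grows with $n$. It tabulates their blocking pairs, at several schools, for $n=7$, and then extends the list to general $n$. Here there are two cycles for every $n\ge4$, and the blocking pairs are read off one priority list. We never run DA on the example, because the same list identifies its outcome. We also need no structure theorem for improvements over DA: the proof of Theorem~\ref{thm:impo} cites only the theorem of \citet{GS}.

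Two further results come at little cost. For $n\ge4$, DA makes $n+1$ rejections in our problem, and this is the fewest in any problem that attains the ratio (Proposition~\ref{prop:min}). Closing the ring at a different school gives one six-student problem that proves both halves of Knipe and Ortega's double-domination theorem (Theorem~\ref{thm:double}).

\paragraph{Outline.}
Section~\ref{sec:literature} reviews earlier work and Section~\ref{sec:model} fixes the definitions. The examples and the proofs of the theorems are in Section~\ref{sec:limitations}, and Section~\ref{sec:conclusion} closes the paper.

\section{Related Literature}
\label{sec:literature}

\paragraph{DA's Inefficiency.}
The basic source of inefficiency is a student who blocks a swap between two others without gaining from it. This configuration is classical \citep{Roth,AS,Ergin}, and our examples contain it. That DA cannot be strictly improved for all students at once is due to \citet{Roth}. The last-round argument in Lemma~\ref{lem:bounds} is the standard one; see \citet{GSot} and \citet{TY}.

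\paragraph{Mechanisms That Improve Upon DA.}
EADA was introduced by \citet{Kesten}, and we use the equivalent algorithm of \citet{TY}. Its setwise minimal instability was established by \citet{DE} and \citet{TZ}; see also \citet{KS}. We do not use these minimality results. More recently, \citet{OA} have studied improvements that may violate only the priorities of beneficiaries and of unimprovable students.

\paragraph{Scope of Efficiency Gains.}
Theorems~\ref{thm:ratio}--\ref{thm:double} are due to \citet{KO}, and we know of no later proof of them. Our examples build on theirs. We keep their device of giving each student top priority at her own school, their two-student swap, and their priority order at the contested school. For $n=4$, our Example~\ref{ex:ring} is the four-student problem in the first version of their paper with two preference entries deleted. For general $n$, their large improvement consists of two disjoint cycles in an envy digraph with $2n-1$ edges and $2n-4$ cycles.\footnote{Their proof lists $n$ of these cycles. The other $n-4$ are $i_1\to i_{n-1}\to i_2\to\cdots\to i_k\to i_1$ for $3\le k\le n-2$. Each creates the blocking pairs $(i_n,s_1)$ and $(i_2,s_1)$, so their conclusion is unaffected.} Our change is to route one long cycle through the contested school, which makes every other edge, apart from the shortcut and that of the outside student, unnecessary. All these results concern worst cases. In large i.i.d.\ random markets, efficient mechanisms that dominate DA improve almost every student \citep{OZAZ}.

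\section{Model}
\label{sec:model}

A school choice problem $P$ has $n$ students and finitely many schools. Student $i$ has a strict preference $\succ_i$ over schools. School $s$ has a positive quota and a strict priority order $\triangleright_s$ over students. A null school with unlimited quota stands for being unassigned. A \emph{matching} $\mu$ gives each student $i$ a school $\mu_i$ without exceeding any quota.

Student $i$ \emph{desires} $s$ under $\mu$ if $s\succ_i\mu_i$. The pair $(i,s)$ \emph{blocks} $\mu$ if $i$ desires $s$ and has higher priority at $s$ than some student assigned there. Write $B(\mu)$ for the set of blocking pairs. A matching is \emph{stable} if $B(\mu)=\emptyset$ and every desired school is full. We say that $\mu$ \emph{weakly dominates} $\nu$ if no student prefers $\nu$ to $\mu$. A matching is \emph{Pareto-efficient} if no other matching weakly dominates it.

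\paragraph{Mechanisms.}
A mechanism selects a matching for every problem. In each round of DA, every student not currently held applies to her best school that has not rejected her. Each school holds its highest-priority applicants, old and new, up to its quota and rejects the others. The algorithm stops after the first round with no rejection. Thus the schools that reject a student are exactly those she desires under $\da(P)$. By the theorem of \citet{GS}, \emph{$\da(P)$ is stable and weakly dominates every stable matching}.

Let $\mathcal M^{\da}(P)$ be the set of matchings that weakly dominate $\da(P)$. Let $\D$ be the class of Pareto-efficient mechanisms that dominate DA, that is, those that select a Pareto-efficient member of $\mathcal M^{\da}(P)$ in every problem $P$. Two mechanisms are well known to belong to $\D$.
\begin{itemize}
\item \emph{DA+TTC} endows each student with her DA seat and runs Top Trading Cycles \citep{SS}. Each remaining student points to an owner of her best remaining school, and students in a cycle trade and leave.
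\item \emph{EADA} always means EADA with full consent \citep{Kesten}. By \citet{TY}, it can be computed as follows. Run DA, make final the assignments to schools that nobody desires, and delete those schools and their students, keeping the null school available. Then apply EADA to the remaining problem.
\end{itemize}

\begin{definition}
\label{def:min}
A mechanism $M\in\D$ is \emph{setwise minimally unstable} if there are no $N\in\D$ and problem $P$ with $B(N(P))\subsetneq B(M(P))$.
\end{definition}

One may instead let $N$ range over all Pareto-efficient mechanisms, as in Definition~1 of \citet{KO}. That demands more of $M$, so Theorem~\ref{thm:impo} covers both versions.

\paragraph{Improved Students.}
For $\mu\in\mathcal M^{\da}(P)$, let $\mathcal I(\mu,P)$ be the set of students who prefer $\mu$ to $\da(P)$. Since preferences are strict, these are exactly the students who change school.

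\begin{lemma}
\label{lem:bounds}
If $\mu\in\mathcal M^{\da}(P)$ and $\mu\ne\da(P)$, then $2\le|\mathcal I(\mu,P)|\le n-1$. Moreover, no student who applies in the last round of DA is improved.
\end{lemma}

\begin{proof}
Let $R$ be the set of schools that reject someone during DA. Each is full from its first rejection onward. A student who changes school moves into $R$, so someone else must make room for her. This gives the lower bound.

The students whom DA assigns to $R$ fill its seats, and they all remain in $R$ under $\mu$. Hence no other student can move. Someone applies in the last round of DA, and her school is outside $R$, since an application to a full school causes a rejection. She is therefore not improved.
\end{proof}

\section{Limitations of Existing Mechanisms}
\label{sec:limitations}

The \emph{improvement ratio} of $M\in\D$ is
\[
\rho(M;n)=\max_{P}\ \frac{\max_{\mu\in\mathcal M^{\da}(P)}|\mathcal I(\mu,P)|}{|\mathcal I(M(P),P)|},
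\]
where, as in \citet{KO}, $P$ ranges over the problems with $n$ students in which DA is inefficient. In such a problem $M(P)\ne\da(P)$, so Lemma~\ref{lem:bounds} gives
\begin{equation}
\label{eq:upper}
\rho(M;n)\le\frac{n-1}{2}\qquad\text{for every }M\in\D .
\end{equation}
The lemma also shows that there is no such problem when $n\le2$, and that every ratio equals $1=\frac{n-1}{2}$ when $n=3$.\footnote{DA can be inefficient with three students. Take unit quotas, preferences $i_1:s_2\succ s_1$, $i_2:s_1\succ s_2$, $i_3:s_1\succ s_3$, and priorities $s_1:i_1\triangleright i_3\triangleright i_2$, $s_2:i_2\triangleright i_1$. DA assigns each $i_k$ to $s_k$, and $i_1$ and $i_2$ gain by swapping.} It remains to attain the bound for $n\ge4$.

In our examples the students are $i_1,\dots,i_n$ and the schools $s_1,\dots,s_n$ have one seat each. \emph{Each school $s_k$ gives top priority to $i_k$.} Unlisted schools and students rank below the listed ones, in any order. Let $\delta$ assign each $i_k$ to $s_k$. The \emph{envy digraph} has an edge $i_j\to i_k$ when $i_j$ desires $s_k$ under $\delta$. To \emph{execute} a cycle of this digraph is to give each of its students the seat of her successor, leaving everyone else as in $\delta$.

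\begin{example}
\label{ex:ring}
For $n\ge4$, the preferences and the one further priority order are
\[
\begin{array}{rl@{\qquad\qquad}rl}
i_1: & s_2\succ s_1 & i_{n-1}: & s_1\succ s_{n-1}\\
i_2: & s_1\succ s_3\succ s_2 & i_n: & s_1\succ s_n\\
i_k: & s_{k+1}\succ s_k\quad(3\le k\le n-2) & s_1: & i_1\triangleright i_n\triangleright i_2\triangleright i_{n-1}.
\end{array}
\]
Figure~\ref{fig:ring} shows the envy digraph. Let $\sigma$ execute the short cycle $i_1\to i_2\to i_1$, and let $\lambda$ execute the long cycle $i_1\to i_2\to\cdots\to i_{n-1}\to i_1$.
\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,thick,v/.style={draw,circle,minimum size=1cm,inner sep=0pt}]
\node[v] (n) at (-2.2,0) {$i_n$};
\node[v] (a) at (0,0) {$i_1$};
\node[v] (b) at (2.2,0) {$i_2$};
\node[v] (c) at (4.4,0) {$i_3$};
\node (d) at (6.2,0) {$\cdots$};
\node[v] (e) at (8,0) {$i_{n-1}$};
\draw (n) -- (a); \draw (a) -- (b); \draw (b) -- (c);
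\draw (c) -- (d); \draw (d) -- (e);
\draw (b) to[bend right=45] (a);
\draw (e) to[bend left=25] (a);
\end{tikzpicture}
\caption{The envy digraph of Example~\ref{ex:ring}.}
\label{fig:ring}
\end{figure}

\begin{lemma}
\label{lem:ring}
In Example~\ref{ex:ring}, $\da(P)=\delta$ and $\mathcal M^{\da}(P)=\{\delta,\sigma,\lambda\}$. Both $\sigma$ and $\lambda$ are Pareto-efficient, and their improved students and blocking pairs are as follows.
\begin{center}\upshape
\begin{tabular}{cccl}
\toprule
Matching & Holder of $s_1$ & Students improved & Blocking pairs\\
\midrule
$\delta$ & $i_1$ & $0$ & none\\
$\sigma$ & $i_2$ & $2$ & $(i_n,s_1)$\\
$\lambda$ & $i_{n-1}$ & $n-1$ & $(i_n,s_1),\ (i_2,s_1)$\\
\bottomrule
\end{tabular}
\end{center}
\end{lemma}

\begin{proof}
A matching that weakly dominates $\delta$ puts the $n$ students in the $n$ seats. It is thus a permutation of $\delta$, and it executes disjoint cycles of the envy digraph. Figure~\ref{fig:ring} has just two cycles, and they intersect. So only $\delta$, $\sigma$ and $\lambda$ weakly dominate $\delta$. Since $i_2$ prefers $\sigma$ to $\lambda$ and $i_{n-1}$ prefers $\lambda$ to $\sigma$, both are Pareto-efficient.

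In these three matchings, a school $s_k$ with $k\ge2$ can be desired only by $i_{k-1}$, and it holds either that student or its top-priority student $i_k$. Hence every blocking pair is at $s_1$. Students $i_n$, $i_2$ and $i_{n-1}$ rank $s_1$ first, and nobody else desires it. The blocking students are those of the three who have priority over its holder, which gives the table.

In particular, $\delta$ is stable while $\sigma$ and $\lambda$ are not. As $\da(P)$ is stable and weakly dominates $\delta$, it equals $\delta$.
\end{proof}

By Lemma~\ref{lem:ring} and \eqref{eq:upper}, any mechanism in $\D$ that selects $\sigma$ in Example~\ref{ex:ring} has $\rho(M;n)=\frac{n-1}{2}$. Each of the next two proofs checks this one condition.

\begin{theorem}[\citealp{KO}]
\label{thm:ratio}
For every $n\ge3$ and every $M\in\D$,
\[
\rho(\eada;n)=\rho(\dattc;n)=\frac{n-1}{2}\ge\rho(M;n).
\]
\end{theorem}

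\begin{proof}
The inequality is \eqref{eq:upper}, and the case $n=3$ was settled above. For $n\ge4$, take Example~\ref{ex:ring}.

\emph{DA+TTC.} Students $i_1$ and $i_2$ point to each other in the first round. So $i_2$ receives $s_1$, and the outcome is $\sigma$.

\emph{EADA.} Every school but $s_n$ is desired under $\delta$, so the first round deletes just $s_n$ and $i_n$. The only pair that blocks $\sigma$ involves $i_n$, so $\sigma$ is stable in the remaining problem. There DA, and hence EADA, weakly dominates $\sigma$. Since $\sigma$ is Pareto-efficient, it is the outcome.
\end{proof}

\subsection{The General Impossibility Result}

The main theorem needs no information about how the mechanism is computed.

\begin{theorem}[\citealp{KO}]
\label{thm:impo}
For every $n\ge3$, every setwise minimally unstable $M\in\D$ has $\rho(M;n)=\frac{n-1}{2}$.
\end{theorem}

\begin{proof}
Again we may assume $n\ge4$. In Example~\ref{ex:ring}, $M$ selects $\sigma$ or $\lambda$. Suppose it selects $\lambda$. Changing this one outcome to $\sigma$ gives another mechanism in $\D$, and $B(\sigma)\subsetneq B(\lambda)$. This contradicts Definition~\ref{def:min}, so $M$ selects $\sigma$.
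\end{proof}

The example cannot be thinned further. By Lemma~\ref{lem:bounds}, a problem attains the ratio $\frac{n-1}{2}$ only if some improvement helps $n-1$ students and some efficient improvement helps exactly two. For $n\ge4$ it must therefore have at least two improvements over DA, and Example~\ref{ex:ring} has exactly two. The example is also smallest in terms of rejections, of which it has $n+1$, one for each edge of Figure~\ref{fig:ring}.

\begin{proposition}
\label{prop:min}
Let $P$ have $n\ge4$ students and arbitrary quotas. Suppose that $\mathcal M^{\da}(P)$ contains a matching $\mu$ that improves $n-1$ students and a Pareto-efficient matching $\nu$ that improves exactly two. Then DA makes at least $n+1$ rejections in $P$.
\end{proposition}

\begin{proof}
Let $u$ apply in the last round of DA. By Lemma~\ref{lem:bounds}, neither $\mu$ nor $\nu$ improves $u$. So $\mu$ improves every student $i\ne u$, and each of them was rejected by $\mu_i$. In particular DA has more than one round, so $u$ was also rejected. This accounts for $n$ rejections.

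If there were no others, each $i\ne u$ would desire only $\mu_i$ under $\da(P)$. The two students improved by $\nu$ would then have the same schools under $\nu$ as under $\mu$, so $\mu$ would weakly dominate $\nu$. But $\mu\ne\nu$ because $n-1>2$, contradicting the efficiency of $\nu$.
\end{proof}

\subsection{Larger Improvements with Fewer Blocking Pairs}

For $M,N\in\D$, say that $M$ \emph{doubly dominates} $N$ if, in every problem, it improves at least as many students and has at most as many blocking pairs, with each inequality strict in some problem. Knipe and Ortega prove the next theorem using two separate problems. One variant of Example~\ref{ex:ring} suffices: we close the long cycle at $s_2$ and use two outside students.

\begin{theorem}[\citealp{KO}]
\label{thm:double}
Each of EADA and DA+TTC is doubly dominated by some mechanism in $\D$.
\end{theorem}

\begin{proof}
Take $n=6$, keep the conventions above, and let
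\[
\begin{array}{rl@{\qquad}rl@{\qquad}rl}
i_1: & s_2\succ s_1 & i_4: & s_2\succ s_4 & s_1: & i_1\triangleright i_5\triangleright i_6\triangleright i_2\\
i_2: & s_1\succ s_3\succ s_2 & i_5: & s_1\succ s_5 & s_2: & i_2\triangleright i_1\triangleright i_4\\
i_3: & s_4\succ s_3 & i_6: & s_1\succ s_6. & &
\end{array}
\]
The only cycles of the envy digraph are $i_1\to i_2\to i_1$ and $i_2\to i_3\to i_4\to i_2$, and they intersect. Let $\sigma$ and $\tau$ execute them, respectively. Then
\[
B(\delta)=\emptyset,\qquad B(\sigma)=\{(i_5,s_1),(i_6,s_1)\},\qquad B(\tau)=\{(i_1,s_2)\}.
\]
As in Lemma~\ref{lem:ring}, it follows that $\da(P)=\delta$ and $\mathcal M^{\da}(P)=\{\delta,\sigma,\tau\}$. Student $i_2$ prefers $\sigma$ to $\tau$ and $i_3$ prefers $\tau$ to $\sigma$, so both are Pareto-efficient.

DA+TTC selects $\sigma$, because $i_1$ and $i_2$ point to each other. So does EADA: its first round deletes just $i_5,i_6,s_5,s_6$, after which $\sigma$ is stable, and the argument of Theorem~\ref{thm:ratio} applies. Thus each mechanism improves two students with two blocking pairs, whereas $\tau$ improves three with one. Changing either mechanism to select $\tau$ in this problem alone gives a member of $\D$ that doubly dominates it.
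\end{proof}

Counting blocking pairs does not remove the worst case, however. A mechanism that always selects an efficient member of $\mathcal M^{\da}(P)$ with the fewest blocking pairs satisfies Definition~\ref{def:min}. By Theorem~\ref{thm:impo}, its improvement ratio is also $\frac{n-1}{2}$.

\section{Conclusion}
\label{sec:conclusion}

The trade-off found by Knipe and Ortega already appears when two trading cycles compete for one seat. The priority order at that school determines which cycle a setwise minimally unstable mechanism must execute, and this order is unrelated to the lengths of the cycles. Giving the higher priority to the student on the short cycle yields the worst possible improvement ratio.

\end{document}
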